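\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theo]{Definition}
\newtheorem{ass}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bZ}{\mathbf{Z}}

\title{The stationary density of a Hawkes-diffusion system can be estimated at the parametric rate, with known or unknown intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
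Let $X$ be a one-dimensional diffusion whose jumps are driven by an exponential Hawkes process with intensity $\lambda$, and let $\pi$ be the stationary density of $(X,\lambda)$. Amorino, Dion-Blanc, Gloter and Lemler estimated $\pi(x^*,y^*)$ from a continuous record on $[0,T]$. Their rates are nonparametric, depend on the H\"older smoothness of $\pi$, and become slower when $\lambda$ is unknown. They left the optimal rate open. We show that the minimax mean squared error is of order $1/T$. This rate is attained by an explicit estimator computed from a single path, when the drift, the volatility, the jump coefficient and the Hawkes parameters are all unknown. No smoothness of $\pi$ is assumed. The bound is uniform over a class of Lipschitz coefficients when $y^*$ stays away from three exceptional levels. Under the hypotheses of the earlier work it holds, for each model, at every point of the plane. The estimator is the time average of an estimated generator applied to a Gaussian parametrix, whose time variable is the time that $\lambda$ needs to decay to $y^*$.
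\end{abstract}

\section{Introduction}

We consider the system
\begin{equation}\label{eq:model}
\mathrm dX_t=b(X_t)\dd t+\sigma(X_t)\dd W_t+a(X_{t-})\dd N_t,
\qquad
\lambda_t=\xi+\alpha\int_{(-\infty,t)}e^{-\beta(t-s)}\dd N_s ,
\end{equation}
in which $N$ is a Hawkes process \cite{Haw} with intensity $\lambda$ and $W$ is a Brownian motion independent of $N$. Such equations describe a continuous quantity subject to clustered shocks, for instance the membrane potential of a neuron receiving spikes. The pair $(X,\lambda)$ is Markov, and it is ergodic when the drift is mean reverting \cite{DLL}. The problem is to estimate its stationary density $\pi$ at a point $(x^*,y^*)$ from one path observed on $[0,T]$.

\paragraph{Related works.}
The problem was posed by Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL}, whose rates are the best that we know of. They suppose that $\pi$ is H\"older on $\R^2$, of order $s_1$ in $x$ and $s_2$ in $y$, and they study a kernel estimator. Their Corollary 3.7 and Proposition 4.2 bound its mean squared error, for every $\varepsilon>0$, by a multiple of
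\begin{equation}\label{eq:old}
\begin{cases}
T^{-\frac{2s_2}{2s_2+1}}\log T,& \lambda\text{ known},\ y^*=\xi,\\[2pt]
T^{-\frac{4s_2}{4s_2+1}+\varepsilon},& \lambda\text{ known},\ y^*>\xi,\\[2pt]
T^{-\frac{2s_2}{s_2(2+1/s_1)+4}+\varepsilon},& \lambda\text{ unknown}.
\end{cases}
\end{equation}
The last line requires a second, independent data set. For $s_1=s_2=1$ the three exponents are $2/3$, $4/5$ and $2/7$. The authors ask whether these rates are minimax, and consider an improvement of the first two unlikely \cite[Section 3.3]{ADGL}. Smoothness-dependent rates are indeed optimal for damped Hamiltonian systems \cite{DGY}, another degenerate model in dimension two.

On the other hand, the structure of a model sometimes allows a stationary density to be estimated at the parametric rate. For scalar diffusions this is achieved by the local time and by the unbiased estimators derived from It\^o's formula \cite{Kut}. For Markov chains with a known transition density it is achieved by the look-ahead estimator \cite{HG}. For time series with independent innovations it is achieved by convolution estimators \cite{SW,Tru}. Our estimator is of this kind. It also borrows the frozen Gaussian kernel of Levi's parametrix method (see \cite{MPZ}), and the combination of undersmoothing and sample splitting used in semiparametric statistics (see \cite{NR}).

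\paragraph{Our contribution.}
We replace each of the three bounds in \eqref{eq:old} by
\[
C/T ,
\]
with no logarithm, no $\varepsilon$ and no second data set (Theorems \ref{th:known} and \ref{th:unknown}). The functions $b,\sigma,a$ are unknown and only Lipschitz. No smoothness index enters the estimator, so there is nothing to adapt to. For every $y^*>\xi$ we prove a lower bound of the same order (Theorem \ref{th:lower}). Thus the minimax rate is parametric, and not knowing the intensity does not change it.

The baseline turns out to be a degenerate case. The H\"older assumption of \cite{ADGL} forces $\xi>\beta$ and $\pi(\cdot,\xi)=0$ (Proposition \ref{prop:density}). When $\xi>\beta$ our bound holds at every point. For arbitrary $\xi/\beta$ it holds, uniformly in the model, for $y^*>\xi$ away from the levels $\xi$, $\xi+\alpha$ and $\xi+2\alpha$. If the intensity is unknown, uniformity can fail at the baseline for every estimator (Proposition \ref{prop:baseline}).

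\paragraph{Outline of the paper.}
Section \ref{sec:model} gives the assumptions and a formula for $\pi$. Sections \ref{sec:known} and \ref{sec:unknown} treat known and unknown intensity. The probabilistic tools are stated in Section \ref{sec:prob}. The main results are proved in Section \ref{sec:proofs} and the lemmas in Section \ref{sec:tech}.

\section{Model and assumptions}\label{sec:model}

Fix $K\ge1$ and a compact set $\Theta\subset\{(\xi,\alpha,\beta):\xi>0,\ 0<\alpha<\beta\}$. Let $\beta_-$ and $\beta_+$ be the smallest and largest values of $\beta$ on $\Theta$. We denote by $\Sigma$ the class of models $m=(b,\sigma,a,\theta)$ satisfying the following assumption.

\begin{ass}\label{ass}
The parameter $\theta=(\xi,\alpha,\beta)$ lies in $\Theta$. The functions $b,\sigma,a$ are $K$-Lipschitz, $|b(0)|\le K$, and for all $x\in\R$,
\[
|a(x)|\le K,\qquad K^{-1}\le\sigma(x)\le K,\qquad xb(x)\le K-x^2/K .
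\]
\end{ass}

These are Assumptions 2.1 and 2.2 of \cite{ADGL} without the conditions on second derivatives, and with three requirements that are implicit there. The condition $\alpha>0$ is needed for a density to exist. The condition $\inf\sigma>0$ is a hypothesis of the results of \cite{DLL,MPZ} used in that paper. The mean reversion must be strict, since otherwise $b=0$ would be allowed.

The pair $(X,\lambda)$ has a unique invariant law (see Lemma \ref{L:ergodic}). We work with the stationary process indexed by $t\in\R$, and write $T_i$ for the jump times of $N$ and $\mathcal F_t$ for the past of $(X,N)$ up to time $t$. As in \cite{ADGL}, the data are $(X_t,N_t)_{t\in[0,T]}$. If $a$ does not vanish, $N$ can be read from $X$.

Let $Y$ be the diffusion $\mathrm dY=b(Y)\dd t+\sigma(Y)\dd W$ and $p_t(x,x')$ its transition density. The flow of $\lambda$ between jumps and the probability of no jump during a time $t$ are
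\[
\varphi_t(y)=\xi+(y-\xi)e^{-\beta t},\qquad S_t(y)=\exp\Big(-\int_0^t\varphi_s(y)\dd s\Big).
\]
We put $X_t^+=X_t+a(X_t)$ and $\lambda_t^+=\lambda_t+\alpha$. Since $\beta$ will be estimated, we allow a general decay rate $\gamma>0$. For $v>0$ let
\begin{equation}\label{eq:clock}
V_t^\gamma=\sum_{T_i<t}e^{-\gamma(t-T_i)},\qquad
\tau_t=\frac1\gamma\log\frac{V_t^\gamma}{v},\qquad
\tau_t^+=\frac1\gamma\log\frac{V_t^\gamma+1}{v}.
\end{equation}
The clock $\tau_t$ decreases at unit speed between jumps, vanishes when $V^\gamma_t=v$, and moves to $\tau_t^+$ at a jump. We have $\lambda=\xi+\alpha V^\beta$, so the level $y^*$ corresponds to
\[
v^*=(y^*-\xi)/\alpha .
\]
Finally, define
\begin{equation}\label{eq:R}
R(x;\gamma,v)=\E\big[\lambda_0\,S_{\tau_0^+}(\lambda_0^+)\,p_{\tau_0^+}(X_0^+,x)\,\one_{\tau_0^+>0}\big].
\end{equation}
The next proposition fixes the version of the density that we estimate.

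\begin{prop}\label{prop:density}
Let $m\in\Sigma$. The law of $(X_0,\lambda_0)$ has the density
\[
\pi(x,y)=\frac{R\big(x;\beta,(y-\xi)/\alpha\big)}{\beta(y-\xi)}\quad\text{if }y>\xi,
\qquad \pi(x,y)=0\quad\text{if }y\le\xi,
\]
which is finite and continuous outside the lines $y=\xi$ and $y=\xi+\alpha$. Uniformly in $m\in\Sigma$ and in $x$ in a compact set,
\begin{equation}\label{eq:edge}
c\,(y-\xi)^{\xi/\beta-1}\le\pi(x,y)\le C\,(y-\xi)^{\xi/\beta-1},\qquad 0<y-\xi\le\alpha/2 .
\end{equation}
If $\xi>\beta$, then $\pi$ is continuous on $\R^2$. If $\xi\le\beta$, no version of the density is continuous in $y\in\R$ for every $x$.
\end{prop}

In particular, the H\"older assumption of \cite{ADGL} implies $\xi>\beta$. A power law such as \eqref{eq:edge} is classical for exponential shot noise \cite{GP}.

\begin{definition}
For $\eta\in(0,1)$ let $\mathcal J_\eta=\{v\in[\eta,1/\eta]:\ |v-1|\ge\eta,\ |v-2|\ge\eta\}$. A pair $(\gamma,v)\in[\beta_-,\beta_+]\times[\eta,1/\eta]$ is \emph{$\eta$-regular} if $v\in\mathcal J_\eta$ or $\xi/\gamma\ge1+\eta$.
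\end{definition}

From now on $x^*$ is fixed, and so is a smooth function $\chi:\R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ near $0$. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $K,\Theta,x^*,\chi,\eta$ and on the exponents in the formula where they appear.

\section{Estimator of the invariant density for a known intensity}\label{sec:known}

In this section $\theta$ is known, while $b$, $\sigma$ and $a$ are not.

\subsection{Parametrix estimator}

Let $g_\tau$ be the centred Gaussian density with variance $\sigma^2(x^*)\tau$. For $\tau>0$ put
\[
F(x,\tau)=\chi(x-x^*)\,\chi(\tau)\,g_\tau(x-x^*),\qquad
D(x,\tau)=\tfrac12\sigma^2(x)\,\partial_x^2F(x,\tau)-\partial_\tau F(x,\tau),
\]
and put $F=D=0$ for $-\infty\le\tau\le0$. The estimator is built on the following exact identity.

\begin{prop}\label{prop:identity}
If $(\gamma,v)$ is $\eta$-regular for some $\eta$, then
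\[
R(x^*;\gamma,v)=\E\Big[D(X_0,\tau_0)+b(X_0)\,\partial_xF(X_0,\tau_0)+\lambda_0\big\{F(X_0^+,\tau_0^+)-F(X_0,\tau_0)\big\}\Big].
\]
\end{prop}

Let $T\ge9$ and $n=\lfloor T/3\rfloor$. We estimate the coefficients on $[0,n]$, and replace the expectation by an average over $[2n,3n]$. Let $X^c$ be the process $X$ with its jumps after time $0$ removed, and let $O(B)=\int_0^n\one_B(X_t)\dd t$.

\begin{itemize}
\item \emph{Volatility.} The value $\sigma^2(X_t)$ is observed, as the right derivative of the quadratic variation of $X^c$. By continuity, $\sigma^2(x^*)$ is observed as soon as $x^*$ lies in the closure of $\{X_t:0\le t<n\}$.
\item \emph{Drift.} Divide $I=[x^*-1,x^*+1]$ into $\lceil\sqrt n\,\rceil$ intervals $B_j$ of equal length, and set
\[
\w b(x)=\frac1{O(B_j)}\int_0^n\one_{B_j}(X_t)\dd X^c_t\quad\text{for }x\in B_j,\qquad \w b=0\text{ outside }I .
\]
\item \emph{Jump coefficient.} Set $\w a(x)=X_{T_i}-X_{T_i-}$, where $T_i\in(0,n]$ is the first jump time that minimizes $|X_{T_i-}-x|$. Note that $|\w a|\le K$.
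\end{itemize}

Given $\w\theta=(\w\xi,\w\alpha,\w\beta)\in\Theta$ and $\w v>0$, define
\[
\w V_t=\sum_{0<T_i<t}e^{-\w\beta(t-T_i)},\qquad \ell(z)=\frac1{\w\beta}\log\frac z{\w v},
\]
\[
\w\Gamma(x,z)=D(x,\ell(z))+\w b(x)\,\partial_xF(x,\ell(z))
+(\w\xi+\w\alpha z)\big\{F(x+\w a(x),\ell(z+1))-F(x,\ell(z))\big\},
\]
and
\begin{equation}\label{eq:estimator}
Q_T(\w\theta,\w v)=\text{the projection on $[0,n]$ of }\quad
\frac1{\w\alpha\,\w\beta\,\w v}\cdot\frac1n\int_{2n}^{3n}\w\Gamma(X_t,\w V_t)\dd t .
\end{equation}
We set $Q_T=0$ if $\w v\le0$, if one of $\sigma^2(x^*),\w b,\w a$ is not available from $[0,n]$, or if the integral does not converge absolutely. For known $\theta$ the estimator is
\[
\w\pi_T(x^*,y^*)=Q_T(\theta,v^*).
\]

\subsection{Rate of convergence}

\begin{theo}\label{th:known}
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1)$ there is a constant $C$ such that
\[
\E\big[(\w\pi_T(x^*,y^*)-\pi(x^*,y^*))^2\big]\le\frac CT
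\]
for all $T\ge9$, all $m\in\Sigma$ and all $y^*$ with $(y^*-\xi)/\alpha\in\mathcal J_\eta$.
\item[(ii)] If $m\in\Sigma$ and $\xi>\beta$, the same bound holds for every $y^*\in\R$, with a constant that may depend on $\theta$ and $y^*$.
\end{enumerate}
\end{theo}

This rate cannot be improved.

\begin{theo}\label{th:lower}
Suppose that $K\ge2+(|x^*|+1)^2$. Fix $\theta\in\Theta$ and $y^*>\xi$, and let $\Sigma_\theta$ be the set of models in $\Sigma$ with this value of $\theta$. Then
\[
\liminf_{T\to\infty}\ T\,\inf_{\check\pi}\sup_{m\in\Sigma_\theta}\E\big[(\check\pi-\pi(x^*,y^*))^2\big]>0,
\]
where the infimum is over all estimators based on $(X_t,N_t,\lambda_t)_{t\in[0,T]}$.
\end{theo}

\subsection{Comments}

\paragraph{On the source of the gain.}
It is tempting to remove $b$ from Proposition \ref{prop:identity} by writing $\mathrm dX^c_t$ in place of $b(X_t)\dd t$. This fails because $\iint(\partial_xF)^2\dd x\dd\tau=\infty$. However, $b$ does not depend on $\lambda$, so $\w b$ can pool the increments of $X$ observed at all values of the intensity. The error of $\w b$ is then weighted by an integral of $\partial_xF$ in $\tau$, and $\int|\partial_xF(x,\tau)|\dd\tau$ is bounded in $x$. A kernel estimator does not use this feature of \eqref{eq:model}. Our results therefore say nothing about the sharpness of the variance bounds of \cite{ADGL} for the kernel estimator itself.

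\paragraph{On what is not covered.}
We do not identify the optimal constant. When $\xi\le\beta$, a case excluded by the assumptions of \cite{ADGL}, we prove no upper bound at the three levels $\xi$, $\xi+\alpha$ and $\xi+2\alpha$.

\section{Estimator of the invariant density for an unknown intensity}\label{sec:unknown}

Now $\theta$ is unknown as well, and $\lambda$ is not observed.

\subsection{Plug-in estimator}

Let $\Delta_k=N((k,k+1])$ and
\[
\mu(\theta)=\E(\Delta_0,\ \Delta_0\Delta_1,\ \Delta_0\Delta_2),\qquad
\w\mu=\frac1{n-2}\sum_{k=0}^{n-3}(\Delta_k,\ \Delta_k\Delta_{k+1},\ \Delta_k\Delta_{k+2}).
\]
The map $\mu$ is explicit, see \eqref{eq:moments}. Let $\w\theta$ be a measurable minimizer of $|\mu(\cdot)-\w\mu|$ over $\Theta$. With $\wt v=(y^*-\w\xi)/\w\alpha$, set
\[
\w v=\begin{cases}
0&\text{if }\wt v\le n^{-1/4},\\
1&\text{if }\wt v>n^{-1/4}\text{ and }|\wt v-1|\le n^{-1/4},\\
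\wt v&\text{otherwise,}
\end{cases}
\qquad\qquad
\wt\pi_T(x^*,y^*)=Q_T(\w\theta,\w v).
\]
The rounding of $\wt v$, in the manner of Hodges, serves only for $y^*=\xi$ and $y^*=\xi+\alpha$. The estimator uses a single path. It depends on $\Theta$ but not on $K$ or $\eta$.

\subsection{Rate of convergence for the plug-in estimator}

\begin{theo}\label{th:unknown}
Both statements of Theorem \ref{th:known} hold with $\wt\pi_T$ in place of $\w\pi_T$.
\end{theo}

Together with Theorem \ref{th:lower}, this determines the minimax rate. Let $K$ be as in that theorem, and suppose that the class $\Sigma(y^*,\eta)=\{m\in\Sigma:(y^*-\xi)/\alpha\in\mathcal J_\eta\}$ is not empty. Then, whether or not the intensity is known,
\[
\inf_{\check\pi}\ \sup_{m\in\Sigma(y^*,\eta)}\E\big[(\check\pi-\pi(x^*,y^*))^2\big]\asymp\frac1T\qquad(T\to\infty).
\]

With unknown intensity, the constant in statement (ii) cannot in general be made independent of $\theta$, whatever the estimator.

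\begin{prop}\label{prop:baseline}
Let $m\in\Sigma$ with $\theta$ in the interior of $\Theta$ and $1<\xi/\beta<2$, and take $y^*=\xi$. There are $c,c_1>0$ such that, for large $T$, every estimator of $\pi(x^*,y^*)$ based on $(X_t,N_t)_{t\in[0,T]}$ has mean squared error at least $c\,T^{-(\xi/\beta-1)}$, either under $m$ or under the model obtained by lowering the baseline to $\xi-c_1T^{-1/2}$.
\end{prop}

\section{Probabilistic results}\label{sec:prob}

The lemmas of this section are proved in Section \ref{sec:tech}. Throughout, $m\in\Sigma$ and $\gamma\in[\beta_-,\beta_+]$.

\paragraph{Heat kernel bounds.}
Let $\vartheta_t$ be the flow of $\dot x=b(x)$. By \cite[Theorem 1.2 and Remarks 1.3, 1.4]{MPZ}, the density $p_t$ is continuous and of class $C^2$ in its first variable, and for $0<t\le1$ and $j=0,1,2$,
\[
p_t(x,x')\ge c\,t^{-1/2}e^{-C|\vartheta_t(x)-x'|^2/t},\qquad
|\partial_x^jp_t(x,x')|\le C\,t^{-(j+1)/2}e^{-c|\vartheta_t(x)-x'|^2/t}.
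\]
We combine these bounds with the backward equation $\partial_tp=\frac12\sigma^2\partial_x^2p+b\,\partial_xp$ and with $|b(x)|\le C(1+|x|)\le C(1+|\vartheta_t(x)|)$. For $t>1$ we use the Chapman--Kolmogorov equation. This gives, for all $t>0$,
\begin{equation}\label{eq:heat}
p_t(x,x')\le\frac C{(t\wedge1)^{1/2}},\qquad
|\partial_tp_t(x,x^*)|\le\frac C{(t\wedge1)^{3/2}},\qquad
\int|\partial_tp_t(x,x')|\dd x'\le\frac{C(1+|x|)}{t\wedge1}.
\end{equation}
Moreover $p$ is bounded below on compact subsets of $(0,\infty)\times\R^2$, uniformly over $\Sigma$.

\paragraph{Mixing with a misspecified decay rate.}
As noted in \cite[Remark 4.4]{ADGL}, the Markov property is lost when $\lambda$ is replaced by an estimate. We restore it by adding a coordinate. Let $\bZ=(X,V,U)$ be the Markov process on $\R\times[0,\infty)^2$ in which $X$ solves the first equation of \eqref{eq:model}, $N$ has intensity $\xi+\alpha V_{t-}$, and
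\[
\mathrm dV_t=-\beta V_t\dd t+\mathrm dN_t,\qquad \mathrm dU_t=(V_t-\gamma U_t)\dd t .
\]
A jump of age $s$ contributes $e^{-\beta s}$ to $V$, and it contributes
\[
\kappa(s)=e^{-\beta s}\int_0^se^{(\beta-\gamma)r}\dd r
\]
to $U$. Since $e^{-\beta s}-(\gamma-\beta)\kappa(s)=e^{-\gamma s}$, the stationary version satisfies $V=V^\beta$ and $V-(\gamma-\beta)U=V^\gamma$ outside the jump times. Unlike $(V^\beta,V^\gamma)$, the pair $(V,U)$ does not degenerate as $\gamma\to\beta$.

\begin{lemme}\label{L:ergodic}
The process $\bZ$ has a unique invariant law $\Pi$. For all $p\ge1$, $t\ge0$ and all states $\mathbf z$,
\[
\int|\mathbf z'|^p\,\Pi(\mathrm d\mathbf z')\le C,\qquad
\|\PP_{\mathbf z}(\bZ_t\in\cdot)-\Pi\|_{TV}\le C(1+|\mathbf z|)e^{-ct}.
\]
\end{lemme}

We use two consequences. First, the mixing coefficients of the stationary process $\bZ$ are at most $Ce^{-ct}$. Let $\Upsilon_k$ be a fixed functional of $(\bZ_{k+t})_{0\le t\le3}$. The covariance and Rosenthal inequalities for strongly mixing sequences \cite[Chapters 1 and 2]{Rio} give, for every even integer $p\ge2$ and every $p'>p$,
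\begin{equation}\label{eq:mixing}
\Big\|\sum_{k=0}^{n-1}(\Upsilon_k-\E\Upsilon_k)\Big\|_p\le C\sqrt n\,\|\Upsilon_0\|_{p'} .
\end{equation}
Second, $\Delta_0\le e^\beta V_1$ has bounded moments of all orders. We write $\Lambda$ for a random variable, changing from line to line, that does not depend on $(\gamma,v)$ and satisfies $\|\Lambda\|_p\le C$ for each $p$. By Minkowski's inequality,
\begin{equation}\label{eq:Lambda}
|X_0|+\lambda_0+V_0^\gamma+|\partial_\gamma V_0^\gamma|+\partial_\gamma^2V_0^\gamma\le\Lambda .
\end{equation}

\paragraph{Decomposition at the last jump.}
Conditioning on the last jump is used in \cite{DLL} for the marginal density of $X$ and in \cite{ADGL} for variance bounds. The stationary form below is related to Rice's formula for piecewise deterministic processes \cite{BL}.

\begin{lemme}\label{L:last}
For every measurable $f\ge0$,
\begin{equation}\label{eq:last}
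\E f(X_0,\lambda_0,V_0^\gamma)=\E\Big[\lambda_0\int_0^\infty S_t(\lambda_0^+)\int p_t(X_0^+,x)\,f\big(x,\varphi_t(\lambda_0^+),(V_0^\gamma+1)e^{-\gamma t}\big)\dd x\dd t\Big].
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $(X_0,V_0^\gamma)$ has the density $R(x;\gamma,v)/(\gamma v)$ on $\R\times(0,\infty)$. Equivalently, $(X_0,\tau_0)$ has the density $R(x;\gamma,ve^{\gamma\tau})$ on $\R^2$. The density of $V_0^\gamma$ is at most $Cv^{-1}(v\wedge1)^{\xi/\gamma}$.
\item[(b)] The density of $X_0$ is bounded below on compact sets, uniformly over $\Sigma$.
\item[(c)] $R(\cdot\,;\gamma,\cdot)$ is finite and continuous at $(x,v)$ if $v\ne1$ or $\xi\ge\gamma$. If $(\gamma,v)$ is $\eta$-regular, then $R(x;\gamma,v')\le C$ for all $x$ and all $|v'-v|\le\eta/4$, and for $0<r<1$,
\[
\E\big[|\tau_0|^{-r}+|\tau_0^+|^{-r}+|V_0^\gamma-(v-2)|^{-r}\big]\le C .
\]
\end{enumerate}
\end{lemme}

\paragraph{Singular time integrals.}
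The kernel $g$ solves the heat equation with coefficient $\sigma^2(x^*)$, and $|\sigma^2(x)-\sigma^2(x^*)|\le C|x-x^*|$. The usual bounds on Gaussian derivatives therefore give, for some $c_0>0$,
\begin{equation}\label{eq:envelope}
|F|+|\partial_xF|+|D|\le C\,\mathcal E,\qquad
\mathcal E(x,\tau):=\tau^{-1}e^{-c_0(x-x^*)^2/\tau}\one_{0<\tau\le1},
\end{equation}
\begin{equation}\label{eq:F}
|F(x,\tau)|\le C\tau^{-1/2}\one_{0<\tau\le1},\qquad \int_0^1|\partial_xF(x,\tau)|\dd\tau\le C .
\end{equation}
The last bound holds because $\int_0^\infty|u|\tau^{-3/2}e^{-cu^2/\tau}\dd\tau$ does not depend on $u\ne0$. The envelope $\mathcal E$ is not square integrable, but its integral along the path has a finite second moment.

\begin{lemme}\label{L:blocks}
\begin{enumerate}
\item[(a)] For every Borel set $B$ and $p\ge1$, $\|\int_0^1\one_B(X_t)\dd t\|_p\le C|B|$. In particular, the density of $X_0$ is at most $C$ almost everywhere.
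\item[(b)] Let $G_t=\mathcal E(X_t,\tau_t)+(\tau_t^+)^{-1/2}\one_{0<\tau_t^+\le1}$. If $(\gamma,v)$ is $\eta$-regular, then $\|\int_0^1G_t\dd t\|_{2+\eta}\le C$.
\end{enumerate}
\end{lemme}

\paragraph{Dependence on the Hawkes parameters.}
The next lemma is the reason why estimating $\theta$ does not slow the rate. For $v>1$ one cannot differentiate \eqref{eq:R} under the expectation, since $\partial_tp_t$ may have a singularity of order $t^{-3/2}$. The proof goes back one more jump.

\begin{lemme}\label{L:lipschitz}
Let $(\beta,v^*)$ be $\eta$-regular, and suppose that either $|v^*-1|\ge\eta$ or $v=v^*=1$. If $\delta=|\gamma-\beta|+|v-v^*|\le c$, then
\[
|R(x^*;\gamma,v)-R(x^*;\beta,v^*)|\le C\delta .
\]
\end{lemme}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:density}}
\begin{proof}
The formula for $\pi$ follows from Lemma \ref{L:last}(a) with $\gamma=\beta$. Lemma \ref{L:last}(c) gives continuity outside the two lines, and also on the line $y=\xi+\alpha$ when $\xi\ge\beta$.

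Let $v=(y-\xi)/\alpha\le1/2$. Then $\tau_0^+\ge t_1:=\beta^{-1}\log2$, and
\[
e^{-\xi\tau_0^+}=v^{\xi/\beta}(1+V_0^\beta)^{-\xi/\beta},\qquad
e^{-\lambda_0^+/\beta}\le e^{\xi t}S_t(\lambda_0^+)\le1 .
\]
With \eqref{eq:heat}, this gives $R(x;\beta,v)\le Cv^{\xi/\beta}$.

For the reverse inequality, restrict the expectation \eqref{eq:R} to an event $\{|X_0|+\lambda_0\le C\}$ of probability at least $1/2$. It suffices to show that $p_t(x',x)\ge c$ for all $t\ge t_1$ when $x,x'$ lie in a compact set. The drift condition gives $\sup_s\E_{x'}Y_s^2\le C$, so $Y_{t-t_1}$ lies in a fixed compact set with probability at least $1/2$. The lower bound on $p_{t_1}$ and the Chapman--Kolmogorov equation then prove the claim, and \eqref{eq:edge} follows.

If $\xi>\beta$, then \eqref{eq:edge} gives continuity on the line $y=\xi$. Suppose that $\xi\le\beta$. For almost every $x$, any version of the density vanishes almost everywhere to the left of $\xi$, and is bounded below almost everywhere on $(\xi,\xi+\alpha/2]$. It cannot be continuous at $y=\xi$.
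\end{proof}

\subsection{Proof of Proposition \ref{prop:identity}}
\begin{proof}
Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. The function $F_\varepsilon(x,\tau)=\psi(\tau/\varepsilon)F(x,\tau)$ is smooth and compactly supported in $\R^2$. It\^o's formula for $F_\varepsilon(X_t,\tau_t)$ and stationarity give
\[
\E\Big[\big(\tfrac12\sigma^2\partial_x^2F_\varepsilon+b\,\partial_xF_\varepsilon-\partial_\tau F_\varepsilon\big)(X_0,\tau_0)+\lambda_0\big\{F_\varepsilon(X_0^+,\tau_0^+)-F_\varepsilon(X_0,\tau_0)\big\}\Big]=0 .
\]
By Lemma \ref{L:last}(a), this can be written as
\begin{multline*}
\iint\frac1\varepsilon\psi'\Big(\frac\tau\varepsilon\Big)F(x,\tau)\,R(x;\gamma,ve^{\gamma\tau})\dd x\dd\tau\\
=\E\Big[\psi\Big(\frac{\tau_0}\varepsilon\Big)(D+b\,\partial_xF)(X_0,\tau_0)+\lambda_0\big\{F_\varepsilon(X_0^+,\tau_0^+)-F_\varepsilon(X_0,\tau_0)\big\}\Big].
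\end{multline*}
Let $\varepsilon\to0$. The function $\varepsilon^{-1}\psi'(\tau/\varepsilon)F(x,\tau)$ is an approximate identity at $(x^*,0)$, so the left side tends to $R(x^*;\gamma,v)$ by Lemma \ref{L:last}(c). The integrand on the right is dominated by $CG_0+C\lambda_0(|\tau_0|^{-1/2}+|\tau_0^+|^{-1/2})$. This variable is integrable by Lemmas \ref{L:blocks}(b) and \ref{L:last}(c) and H\"older's inequality. Dominated convergence ends the proof.
\end{proof}

\subsection{Proof of Theorems \ref{th:known} and \ref{th:unknown}}

We prove both theorems at once, with $\w\theta=\theta$ and $\w v=v^*$ in the case of Theorem \ref{th:known}. Put $\delta=|\w\theta-\theta|$ and $I'=[x^*-K-1,x^*+K+1]$. The following lemma, proved in Section \ref{sec:tech}, collects what we need about the preliminary estimators.

\begin{lemme}\label{L:training}
We have $\E\delta^2\le C/n$. There is an event $\Omega_n\in\mathcal F_n$ with $\PP(\Omega_n^c)\le Cn^{-3}$ on which $\sigma^2(x^*)$, $\w b$ and $\w a$ are available and
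\[
\delta\le n^{-1/3},\qquad \sup_I|\w b|\le C,\qquad \sup_{I'}|\w a-a|\le Cn^{-3/4}.
\]
Moreover, for every $\sigma(N)$-measurable random function $w$ with $|w|\le1$,
\begin{equation}\label{eq:weak}
\E\Big[\one_{\Omega_n}\Big(\int_I(\w b-b)(x)\,w(x)\dd x\Big)^2\Big]\le\frac Cn .
\end{equation}
\end{lemme}

\begin{proof}[Proof of the theorems]
\emph{Step 0: reductions.}
Suppose first that $v^*\le0$. Then $\pi(x^*,y^*)=0$ and $\w\pi_T=0$. For large $n$ we also have $\wt\pi_T=0$ on $\Omega_n$, because $\wt v\le Cn^{-1/3}\le n^{-1/4}$. The risk is thus at most $n^2\PP(\Omega_n^c)\le C/n$.

Now let $v^*>0$. In case (i), the pair $(\beta,v^*)$ is $\eta$-regular and $|v^*-1|\ge\eta$. In case (ii), we choose $\eta$, depending on $\theta$ and $y^*$, so that $(\beta,v^*)$ is $\eta$-regular and either $|v^*-1|\ge\eta$ or $v^*=1$. In both cases $\pi(x^*,y^*)\le C$ by Lemma \ref{L:last}(c). Since the estimator lies in $[0,n]$, we may assume that $n$ is large. The squared error is then at most $n^2$, and $\Omega_n^c$ contributes at most $C/n$ to the risk.

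From now on we condition on $\mathcal F_n$, work on $\Omega_n$, and write $\gamma=\w\beta$ and $v=\w v$. By the definition of $\w v$, we have $|v-v^*|\le C\delta$, and $v=1$ if $v^*=1$. Hence $(\gamma,v)$ is $\eta/2$-regular, and Lemma \ref{L:lipschitz} gives
\begin{equation}\label{eq:step0}
\Big|\frac{R(x^*;\gamma,v)}{\w\alpha\gamma v}-\pi(x^*,y^*)\Big|\le C\delta .
\end{equation}

\emph{Step 1: passage to an independent stationary path.}
Let $\bZ'$ be the process of Lemma \ref{L:ergodic}, started at time $n$ from
\[
\mathbf z_n=\Big(X_n,\ \sum_{0<T_i\le n}e^{-\beta(n-T_i)},\ \sum_{0<T_i\le n}\kappa(n-T_i)\Big).
\]
As $\kappa$ is bounded, $\E|\mathbf z_n|\le Cn$. After time $n$, construct $\bZ'$ and the observed process with the same Brownian motion and by thinning the same Poisson measure. As long as their jump times agree, their intensities differ by $\alpha e^{-\beta t}V_0^\beta$. The conditional probability that the jump times ever differ is therefore at most $e^{-\beta n}V_0^\beta$. If they never differ, then $X'=X$ and $V'-(\gamma-\beta)U'=\w V$ outside the jump times.

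By Lemma \ref{L:ergodic}, the law of $\bZ'$ on $[2n,3n]$ is within $C(1+|\mathbf z_n|)e^{-cn}$ of the stationary law in total variation. We may thus replace $(X_t,\w V_t)$ in \eqref{eq:estimator} by the pair $(X_t,V_t^\gamma)$ of a stationary copy of the system that is independent of $\mathcal F_n$. This changes the risk by at most $Cn^3e^{-cn}$. We write $\bE$ for the expectation over this copy, and set
\[
\w R=\frac1n\int_{2n}^{3n}\w\Gamma(X_t,V_t^\gamma)\dd t .
\]

\emph{Step 2: variance.}
If $F(\cdot,\tau_t)$ or $F(\cdot,\tau_t^+)$ is not zero, then $V_t^\gamma\le ve^\gamma\le C$. Hence \eqref{eq:envelope}, \eqref{eq:F} and $\sup|\w b|\le C$ give $|\w\Gamma(X_t,V_t^\gamma)|\le CG_t$. In particular, the integral converges absolutely almost surely. Lemma \ref{L:blocks}(b), and \eqref{eq:mixing} with $p=2$ and $p'=2+\eta/2$, yield
\begin{equation}\label{eq:step2}
\bE\big[(\w R-\bE\w R)^2\big]\le C/n .
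\end{equation}

\emph{Step 3: bias.}
By Proposition \ref{prop:identity}, $\bE\w R-R(x^*;\gamma,v)=A_1+A_2+A_3$, where
\begin{align*}
A_1&=\bE\big[(\w b-b)(X_0)\,\partial_xF(X_0,\tau_0)\big],\\
A_2&=\bE\big[(\w\xi+\w\alpha V_0^\gamma-\lambda_0)\{F(X_0+\w a(X_0),\tau_0^+)-F(X_0,\tau_0)\}\big],\\
A_3&=\bE\big[\lambda_0\{F(X_0+\w a(X_0),\tau_0^+)-F(X_0+a(X_0),\tau_0^+)\}\big].
\end{align*}

By Lemma \ref{L:last}(a),
\[
A_1=\int_I(\w b-b)(x)\,w(x)\dd x,\qquad w(x)=\int_0^1\partial_xF(x,\tau)\,R(x;\gamma,ve^{\gamma\tau})\dd\tau .
\]
We claim that $|w|\le C$ almost everywhere. For $\tau\le c$, the factor $R$ is bounded by Lemma \ref{L:last}(c), and we use \eqref{eq:F}. For $\tau>c$, the factor $\partial_xF$ is bounded, and $\int_\R R(x;\gamma,ve^{\gamma\tau})\dd\tau$ is the density of $X_0$, which is bounded by Lemma \ref{L:blocks}(a). This proves the claim. The function $w$ is random only through $\w\theta$, which is $\sigma(N)$-measurable. Setting $w=0$ when $\delta>n^{-1/3}$, we obtain $\E[\one_{\Omega_n}A_1^2]\le C/n$ from \eqref{eq:weak}.

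By \eqref{eq:Lambda}, $|\w\xi+\w\alpha V_0^\gamma-\lambda_0|\le\Lambda\delta$. Hence \eqref{eq:F}, H\"older's inequality and Lemma \ref{L:last}(c) give
\[
|A_2|\le\delta\,\bE\big[\Lambda(|\tau_0|^{-1/2}+|\tau_0^+|^{-1/2})\big]\le C\delta .
\]

The difference in $A_3$ vanishes unless $X_0\in I'$, because $|a|\le K$ and $|\w a|\le K$. For $\tau>0$, \eqref{eq:envelope} and \eqref{eq:F} give
\[
|F(x,\tau)-F(x',\tau)|\le C\min\big(\tau^{-1/2},\,|x-x'|\tau^{-1}\big)\le C|x-x'|^{2/3}\tau^{-5/6}.
\]
Therefore $|A_3|\le C(n^{-3/4})^{2/3}\,\bE[\lambda_0|\tau_0^+|^{-5/6}]\le Cn^{-1/2}$.

\emph{Conclusion.}
Projection on $[0,n]$ does not increase the error, and $\w\alpha\gamma v\ge c$. By \eqref{eq:step0}, \eqref{eq:step2} and Step 3, the risk is at most $C/n+C\,\E\delta^2\le C/n\le C/T$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
For $u\in[0,1]$, take $b(x)=x^*+u-x$ and $\sigma=a=1$. These models belong to $\Sigma_\theta$ by the condition on $K$. The stationary solution is
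\[
X_t=x^*+u+\zeta_t+J_t,\qquad J_t=\sum_{T_i\le t}e^{-(t-T_i)},
\]
where $\zeta$ is the stationary solution of $\mathrm d\zeta=-\zeta\dd t+\mathrm dW$, which is independent of $N$. Let $\mathfrak n$ be the centred Gaussian density with variance $1/2$. Integrating out $\zeta_0$ in \eqref{eq:R}, we get
\[
\pi_u(x^*,y^*)=\frac1{\beta(y^*-\xi)}\,\E\Big[\lambda_0S_{\tau_0^+}(\lambda_0^+)\,\one_{\tau_0^+>0}\ \mathfrak n\big(u+(J_0+1)e^{-\tau_0^+}\big)\Big].
\]
The expectation involves only $N$, whose law does not depend on $u$. We have $\PP(\tau_0^+>0)>0$, since $N$ can have any number of points in $(-1,0)$. The derivative $\mathfrak n'$ is bounded, and it is negative on $(0,\infty)$. Hence $u\mapsto\pi_u(x^*,y^*)$ has a nonzero derivative at $0$. For $u=T^{-1/2}/2$ and large $T$, it follows that $|\pi_u(x^*,y^*)-\pi_0(x^*,y^*)|\ge c'T^{-1/2}$, where $c'>0$ depends on $\theta$ and $y^*$.

The data are a fixed function of $N$, on the whole line, and of $(u+\zeta_t)_{t\in[0,T]}$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the latter process under $u$ and under $0$ is $u^2+u^2T/2\le1/4$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. Le Cam's two-point bound \cite[Chapter 2]{Tsy} gives the result.
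\end{proof}

\subsection{Proof of Proposition \ref{prop:baseline}}
\begin{proof}
Let $h=c_1T^{-1/2}$. Under $m$ we have $\pi(x^*,y^*)=0$. Under the second model, \eqref{eq:edge} gives $\pi(x^*,y^*)\ge ch^{(\xi-h)/\beta-1}\ge ch^{\xi/\beta-1}$.

By Lemma \ref{L:ergodic}, starting $\bZ$ from $0$ at time $-T$ changes the law of the data by at most $Ce^{-cT}$ in total variation, in either model. With this initial condition, the two intensities differ by exactly $h$ as functionals of the path of $N$, and both are at least $\xi-h$. The Kullback--Leibler divergence between the laws of $N$ on $[-T,T]$ is thus at most $2Th^2/(\xi-h)$. The conditional law of $X$ given $N$ is the same in both models. For small $c_1$ and large $T$, the laws of the data are therefore at total variation distance at most $1/2$, and the two-point bound applies again.
\end{proof}

\section{Proof of technical results}\label{sec:tech}

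\subsection{Proof of Lemma \ref{L:ergodic}}
\begin{proof}
We use Harris' theorem in the form of \cite[Theorems 1.2 and 1.3]{HM}. Suppose that a Markov kernel $P$ and a function $\mathcal W\ge0$ satisfy $P\mathcal W\le\varrho\mathcal W+C_0$ with $\varrho<1$. Suppose also that $P(\mathbf z,\cdot)\ge c\nu$ on $\{\mathcal W\le L\}$, for a probability measure $\nu$ and some $L>2C_0/(1-\varrho)$. Then $P$ has a unique invariant law, and $P^k(\mathbf z,\cdot)$ converges to it geometrically in total variation, with a prefactor proportional to $1+\mathcal W(\mathbf z)$. The constants depend only on $\varrho,C_0,c,L$. As in \cite{DLL}, the minorization will come from the randomness of the jump times.

\emph{Drift condition.}
Let $\mathcal W(x,z,u)=\sqrt{1+x^2}+Az+u$, where $A(\beta-\alpha)\ge K\alpha+2$ on $\Theta$. The generator $\mathcal A$ of $\bZ$ satisfies
\[
\mathcal A\mathcal W\le C-\frac{\sqrt{1+x^2}}K+K\alpha z-A(\beta-\alpha)z+z-\gamma u\le C-c\mathcal W .
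\]
The jumps of $\mathcal W(\bZ)$ are bounded and occur at rate at most $C\mathcal W$, and its diffusion coefficient is bounded. Hence, for $p\ge2$,
\[
\mathcal A\mathcal W^p\le p\mathcal W^{p-1}\mathcal A\mathcal W+C\mathcal W^{p-1}\le C-c\mathcal W^p .
\]
By localization, $\E_{\mathbf z}\mathcal W^p(\bZ_t)\le e^{-ct}\mathcal W^p(\mathbf z)+C$ for $p=1$ and for $p\ge2$. This bounds the moments of any invariant law. It also allows us to fix $\varrho$, $C_0$ and $L$ that are valid for the kernel of $\bZ$ at every time $t_0\ge3$.

\emph{Minorization.}
Let $\mathcal W(\mathbf z)\le L$. Consider the event that there are exactly two jumps in $[0,t_0]$, at times $t_0-s_1$ and $t_0-s_2$, with $|s_1-1|\le1/4$ and $|s_2-2|\le1/4$. On this event the intensity stays in $[\xi,C]$. The sub-probability density of $(s_1,s_2)$ is therefore at least $\xi^2e^{-Ct_0}$ on this square. Moreover,
\[
(V_{t_0},U_{t_0})=\Xi(s_1)+\Xi(s_2)+e_{t_0}(\mathbf z),\qquad \Xi(s)=(e^{-\beta s},\kappa(s)),
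\]
where the contribution of the initial state satisfies $|e_{t_0}(\mathbf z)|\le C(1+t_0)e^{-\beta_-t_0}$. We have
\[
\Xi'(s)=e^{-\beta s}\Big(-\beta,\ 1-\gamma\int_0^se^{(\beta-\gamma)r}\dd r\Big),
\]
so $|\det(\Xi'(1),\Xi'(2))|\ge c$, also when $\gamma=\beta$. By the inverse function theorem, the image of Lebesgue measure on the square under $(s_1,s_2)\mapsto\Xi(s_1)+\Xi(s_2)$ dominates $c$ times Lebesgue measure on a disc of radius $2\varepsilon$. Here $c$ and $\varepsilon$ are uniform in $\beta$ and $\gamma$.

Fix $t_0$ such that $|e_{t_0}(\mathbf z)|\le\varepsilon$. Given the two jump times, $X$ consists of three diffusion stretches with lengths in $[1/2,t_0]$, separated by jumps of size at most $K$. The lower bound on $p$ shows that the conditional density of $X_{t_0}$ is at least $c$ on $[0,1]$. The minorization follows, with $\nu$ uniform on the product of $[0,1]$ and the concentric disc of radius $\varepsilon$.

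Harris' theorem now applies to the kernel at time $t_0$. By uniqueness, its invariant law is invariant for the whole semigroup. The total variation distance to this law is nonincreasing in $t$, which gives the bound for all $t$.
\end{proof}

\subsection{Proof of Lemma \ref{L:last}}
\begin{proof}
Write $f(X_0,\lambda_0,V_0^\gamma)$ as the sum, over the jump times $s<0$, of the same quantity multiplied by $\one_{N((s,0))=0}$. Apply the strong Markov property at the successive jumps after a time $-L$, and let $L\to\infty$. Without changing the expectation, this replaces the term indexed by $s=-t$ with
\[
S_t(\lambda_s+\alpha)\int p_t\big(X_{s-}+a(X_{s-}),x\big)\,f\big(x,\varphi_t(\lambda_s+\alpha),(V_s^\gamma+1)e^{-\gamma t}\big)\dd x .
\]
This expression is predictable in $s$, so we may replace $\mathrm dN_s$ by $\lambda_s\dd s$. Stationarity then gives \eqref{eq:last}.

(a) Substituting $v=(V_0^\gamma+1)e^{-\gamma t}$ in \eqref{eq:last} gives the joint density. The density of $V_0^\gamma$ is $(\gamma v)^{-1}\E[\lambda_0S_{\tau_0^+}(\lambda_0^+)\one_{\tau_0^+>0}]$. On $\{\tau_0^+>0\}$ we have $S_{\tau_0^+}(\lambda_0^+)\le e^{-\xi\tau_0^+}\le(v\wedge1)^{\xi/\gamma}$.

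(b) Restrict \eqref{eq:last} to $t\in[1,2]$ and to an event $\{|X_0|+\lambda_0\le C\}$ of probability at least $1/2$, and use the lower bound on $p$.

(c) For $v$ in a compact subset of $(0,\infty)$ and all $z>0$,
\begin{equation}\label{eq:log}
\big|\gamma^{-1}\log(z/v)\big|\ge c\,(1\wedge|z-v|).
\end{equation}
By \eqref{eq:heat}, the integrand that defines $R(x;\gamma,v')$ is thus at most $C\lambda_0(1+|V_0^\gamma-(v'-1)|^{-1/2})$. If $v\neq1$ or $\xi\ge\gamma$, the density of $V_0^\gamma$ is bounded near $v-1$, by (a). By H\"older's inequality, the integrand is then bounded in $L^{3/2}$, uniformly in $x$ and in $v'$ near $v$. It is also almost surely continuous at $(x,v)$, since $\PP(\tau_0^+=0)=0$. Finiteness and continuity follow by uniform integrability.

If $(\gamma,v)$ is $\eta$-regular, (a) shows that the density of $V_0^\gamma$ is at most $C$ within distance $\eta/2$ of each of $v$, $v-1$ and $v-2$. The bound on $R$ is therefore uniform, and the bounds on the negative moments follow from \eqref{eq:log}.
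\end{proof}

\subsection{Proof of Lemma \ref{L:blocks}}
\begin{proof}
Condition on $N$. The jumps cut $[0,1]$ into $1+\Delta_0$ intervals, and on each of them $X$ is a path of $Y$ from a random initial point. Suppose that the contribution of each interval has conditional $L^p$ norm at most $M$. Then, by Minkowski's inequality, the total has $L^p$ norm at most $M\|1+\Delta_0\|_p\le CM$.

(a) By \eqref{eq:heat}, $\sup_x\E_x\int_0^1\one_B(Y_t)\dd t\le C|B|$. For integer $p$, the Markov property then gives $\E_x(\int_0^1\one_B(Y_t)\dd t)^p\le p!\,(C|B|)^p$. We may thus take $M=C|B|$.

(b) Let $p=2+\eta$. On one of the intervals, measure time $t\le1$ from its left end. The clock equals $r-t$, where $r$ is determined by $N$. If $r\le0$, the term $\mathcal E$ contributes nothing. Otherwise, \eqref{eq:heat} gives, for $t<r\wedge1$,
\[
\E_x\,e^{-pc_0(Y_t-x^*)^2/(r-t)}\le C\Big(\frac{r-t}t\Big)^{1/2}.
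\]
By Minkowski's inequality, the contribution of $\mathcal E$ has conditional $L^p$ norm at most
\[
C\int_0^r(r-t)^{-1+\frac1{2p}}\,t^{-\frac1{2p}}\dd t .
\]
This beta integral is finite and does not depend on $r$.

The second term of $G_t$ is at most $C|V_t^\gamma-z|^{-1/2}$, where $z=v-1$. On each interval, $V^\gamma$ has the form $qe^{-\gamma t}$ with $q\ge e^{-\gamma}V_0^\gamma$, and
\[
\int_0^1|qe^{-\gamma t}-z|^{-1/2}\dd t\le C\,(q\vee|z|)^{-1/2}.
\]
Indeed, by homogeneity we may assume that $q\vee|z|=1$. If $q\ge1/2$, the derivative of $qe^{-\gamma t}$ is bounded away from zero. If $q<1/2$, the integrand is at most $\sqrt2$.

The integral of the second term over $[0,1]$ is therefore at most $C(1+\Delta_0)(V_0^\gamma\vee|v-1|)^{-1/2}$. If $|v-1|\ge\eta$, the last factor is bounded. Otherwise $\xi/\gamma\ge1+\eta$, and Lemma \ref{L:last}(a) shows that $(V_0^\gamma)^{-1/2}$ is bounded in $L^{2+3\eta/2}$. H\"older's inequality ends the proof.
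\end{proof}

\subsection{Proof of Lemma \ref{L:lipschitz}}
\begin{proof}
Put $H(x,y,r)=yS_r(y+\alpha)\,p_r(x+a(x),x^*)$ for $r>0$, and $H=0$ for $r\le0$. Then $R(x^*;\gamma,v)=\E H(X_0,\lambda_0,\tau_0^+)$. For $y\ge\xi$ we have $S_r(y)\le e^{-\xi r}$, $|\partial_rS_r(y)|\le yS_r(y)$ and $|\partial_yS_r(y)|\le S_r(y)/\beta$. With \eqref{eq:heat}, this gives
\begin{equation}\label{eq:H}
|H|+|\partial_yH|+r|\partial_rH|\le Cy^2r^{-1/2},\qquad r>0,\ y\ge\xi .
\end{equation}
Below, $\nabla$ denotes the gradient in $(\gamma,v)$.

\emph{Case $v^*\le1-\eta$.}
Near $(\beta,v^*)$ we have $\tau_0^+\ge c$, and $|\nabla\tau_0^+|\le\Lambda$ by \eqref{eq:Lambda}. Hence $|\nabla H(X_0,\lambda_0,\tau_0^+)|\le\Lambda$, which proves the claim.

\emph{Case $v=v^*=1$.}
Regularity gives $\xi/\gamma\ge1+\eta/2$ for $\gamma$ near $\beta$. Write $V=V_0^\gamma$. Then $\gamma\tau_0^+=\log(1+V)\ge V/(1+V)$. The Cauchy--Schwarz inequality and \eqref{eq:Lambda} give $|\partial_\gamma V|\le(V\,\partial_\gamma^2V)^{1/2}\le\Lambda V^{1/2}$. Hence
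\[
\frac{|\partial_\gamma\tau_0^+|}{\tau_0^+}\le\frac1\gamma+\frac{|\partial_\gamma V|}V\le\Lambda V^{-1/2},
\qquad(\tau_0^+)^{-1/2}\le\Lambda V^{-1/2}.
\]
By \eqref{eq:H}, $|\partial_\gamma H(X_0,\lambda_0,\tau_0^+)|\le\Lambda/V$. This has bounded expectation, because $1/V$ is bounded in $L^{1+\eta/4}$ by Lemma \ref{L:last}(a). Integrating in $\gamma$ proves the claim.

\emph{Case $v^*\ge1+\eta$.}
Let $(\gamma,v)$ range over $[\beta_-,\beta_+]\times[1+\eta/2,2/\eta]$, and set
\[
z=v-1,\qquad \varsigma=\frac1\gamma\log\frac{V_0^\gamma+1}z,\qquad
\rho(u)=\frac1\gamma\log\frac{1+ze^{\gamma u}}{1+z}.
\]
We have $(V_0^\gamma+1)e^{-\gamma t}=ze^{\gamma(\varsigma-t)}$, and $\rho(u)>0$ exactly when $u>0$. Applying \eqref{eq:last} to $\E H(X_0,\lambda_0,\tau_0^+)$ therefore gives
\[
R(x^*;\gamma,v)=\E\big[\lambda_0\,\Phi_{\gamma,v}(\varsigma\vee0)\big],\qquad
\Phi_{\gamma,v}(r)=\int_0^r\Psi(t,r-t)\dd t,
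\]
where
\[
\Psi(t,u)=S_t(\lambda_0^+)\int p_t(X_0^+,x)\,H\big(x,\varphi_t(\lambda_0^+),\rho(u)\big)\dd x .
\]
For $u\ge0$, the derivative $\rho'(u)=ze^{\gamma u}/(1+ze^{\gamma u})$ lies in $[c,1]$ and satisfies $|\nabla\rho'(u)|\le C$. As $\rho(0)=0$, we get $cu\le\rho(u)\le u$ and $|\nabla\rho(u)|\le Cu$. Combining this with \eqref{eq:H}, the third bound in \eqref{eq:heat} and $S_t\le e^{-\xi t}$, we obtain
\[
|\Psi|+t|\partial_t\Psi|+u|\partial_u\Psi|+|\nabla\Psi|\le\Lambda u^{-1/2},\qquad t,u>0 .
\]
Now write $\Phi_{\gamma,v}(r)=r\int_0^1\Psi(rs,r(1-s))\dd s$. For $r>0$,
\[
\Phi_{\gamma,v}'(r)=\int_0^1\big(\Psi+t\,\partial_t\Psi+u\,\partial_u\Psi\big)(rs,r(1-s))\dd s .
\]
It follows that $|\Phi'_{\gamma,v}(r)|\le\Lambda r^{-1/2}$ and $|\Phi_{\gamma,v}(r)|+|\nabla\Phi_{\gamma,v}(r)|\le\Lambda r^{1/2}$.

Let $\varsigma^*$ be the value of $\varsigma$ at $(\beta,v^*)$. By \eqref{eq:Lambda}, $|\varsigma|\le\Lambda$ and $|\varsigma-\varsigma^*|\le\Lambda\delta$. For real $r$ and $r^*\ne0$ we have $|\sqrt{r\vee0}-\sqrt{r^*\vee0}|\le|r-r^*|\,|r^*|^{-1/2}$. Therefore
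\[
\big|\Phi_{\gamma,v}(\varsigma\vee0)-\Phi_{\beta,v^*}(\varsigma^*\vee0)\big|
\le\Lambda\delta\,(1+|\varsigma^*|^{-1/2})
\le\Lambda\delta\,\big(1+|V_0^\beta-(v^*-2)|^{-1/2}\big),
\]
where the last step uses \eqref{eq:log}. We multiply by $\lambda_0$ and take expectations. H\"older's inequality and Lemma \ref{L:last}(c) give the bound $C\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{L:training}}
\begin{proof}
Let $p$ be a large even integer.

\emph{Hawkes parameters.}
Put $\omega=\beta-\alpha$ and $\bar\lambda=\xi\beta/\omega$. The covariance density of $N$ is $\bar\lambda(\beta^2-\omega^2)e^{-\omega|t|}/(2\omega)$, see \cite{Haw}. Hence
\begin{equation}\label{eq:moments}
\E\Delta_0=\bar\lambda,\qquad
\mathrm{Cov}(\Delta_0,\Delta_k)=\bar\lambda\,(\beta^2-\omega^2)\,\frac{\cosh\omega-1}{\omega^3}\,e^{-\omega k},\quad k\ge1 .
\end{equation}
The covariances are positive. The ratio of the first two determines $\omega$, and then \eqref{eq:moments} determines $\beta$ and $\xi$. These formulas are smooth on a neighbourhood of the compact set $\mu(\Theta)$, so $\mu^{-1}$ is Lipschitz on $\mu(\Theta)$. It follows that $\delta\le C|\mu(\w\theta)-\mu(\theta)|\le2C|\w\mu-\mu(\theta)|$. By \eqref{eq:mixing}, $\|\delta\|_p\le Cn^{-1/2}$. Thus $\E\delta^2\le C/n$ and $\PP(\delta>n^{-1/3})\le Cn^{-p/6}$.

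\emph{Occupation times.}
For an interval $B\subset I'$, let $o(B)=\E O(B)$. Lemmas \ref{L:last}(b) and \ref{L:blocks}(a) and inequality \eqref{eq:mixing} give
\begin{equation}\label{eq:occupation}
cn|B|\le o(B)\le Cn|B|,\qquad\|O(B)-o(B)\|_p\le C\sqrt n\,|B| .
\end{equation}
Hence $\PP(O(B)<o(B)/2)\le Cn^{-p/2}$, whatever the length of $B$.

\emph{Volatility.}
The events $\{O([x^*-\varepsilon,x^*+\varepsilon])=0\}$ increase as $\varepsilon\downarrow0$, so their union has probability at most $Cn^{-p/2}$. Outside this union, $x^*$ lies in the closure of the range of the path, and $\sigma^2(x^*)$ is available.

\emph{Jump coefficient.}
Divide $I'$ into $\lceil n^{3/4}\rceil$ equal intervals. For each such interval $B$, the counting process $N^B_t=\int_0^t\one_B(X_{s-})\dd N_s$ has the compensator $A^B_t=\int_0^t\one_B(X_s)\lambda_s\dd s$, and $A_n^B\ge\xi O(B)$. The process $\one_{N_t^B=0}\exp(A_t^B)$ is a nonnegative local martingale. Hence
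\[
\PP\big(N_n^B=0,\ O(B)\ge o(B)/2\big)\le e^{-\xi o(B)/2}\le e^{-cn^{1/4}} .
\]
With probability at least $1-Cn^{-3}$, each of these intervals therefore contains some $X_{T_i-}$ with $T_i\in(0,n]$. Since $a$ is Lipschitz, this gives $\sup_{I'}|\w a-a|\le Cn^{-3/4}$.

\emph{Drift.}
Let $h\asymp n^{-1/2}$ be the length of the intervals $B_j$, and put
\[
O_j=O(B_j),\qquad o_j=o(B_j),\qquad M_j=\int_0^n\one_{B_j}(X_t)\,\sigma(X_t)\dd W_t .
\]
Since $b$ is Lipschitz,
\begin{equation}\label{eq:bhat}
\big|\w b(x)-b(x)-M_j/O_j\big|\le Kh,\qquad x\in B_j .
\end{equation}
The Burkholder--Davis--Gundy inequality and \eqref{eq:occupation} give $\|M_j\|_p\le C(nh)^{1/2}$. Hence $\PP(|M_j|>o_j)\le Cn^{-p/4}$. With probability at least $1-Cn^{-3}$, we thus have $O_j\ge o_j/2$ and $|M_j|\le o_j$ for all $j$, and then $\sup_I|\w b|\le C$. Let $\Omega_n$ be the intersection of this event with the good events found above for $\delta$, $\sigma^2(x^*)$ and $\w a$.

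It remains to prove \eqref{eq:weak}. Put $w_j=\int_{B_j}w$, so that $|w_j|\le h$. By \eqref{eq:bhat}, $\int_I(\w b-b)w$ differs by at most $2Kh\le Cn^{-1/2}$ from
\[
\sum_j\frac{w_j}{o_j}M_j+\sum_jw_jM_j\frac{o_j-O_j}{o_jO_j}.
\]
The first sum is a stochastic integral with respect to $W$ over $[0,n]$, whose integrand is bounded by $C/n$. This integrand is adapted to the filtration enlarged by $\sigma(N)$. Since $W$ is independent of $N$, it remains a Brownian motion in that filtration. The first sum therefore has second moment at most $C/n$. On $\Omega_n$, the second sum has $L^2$ norm at most
\[
\sum_j\frac{2h}{o_j^2}\,\|M_j\|_4\,\|O_j-o_j\|_4\le C\,\frac{(nh)^{1/2}\,\sqrt n\,h}{(nh)^2}=\frac C{n\sqrt h}\le Cn^{-3/4}.
\]
This proves \eqref{eq:weak}.
\end{proof}

\end{document}
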